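\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.7,vscale=0.75,centering]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The cost of detailed balance]{The cost of detailed balance in
sequential Markov Chain Monte Carlo methods}
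\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much work a continuous-time particle system needs to
approximate evolving probability measures on a finite graph. If the
Markov chain moves follow edges and satisfy detailed balance, we prove
that the relative variance of the estimated normalization constant,
multiplied by the expected number of moves plus a term for the initial
sample, is at least four times the squared Wasserstein distance between
the first and the last measure. This holds for every number of particles
and every interpolation, and the constant is optimal. We then consider
$d$-fold products of a fixed regularly evolving measure with single-site
moves, for which Eberle and Marinelli obtained an effort $O(d^3)$. The
least number of coordinate updates that gives the reweighted empirical
measures a prescribed small mean square error is of exact order $d^2$
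under detailed balance. It is of order $d^{3/2}$ if the moves only have
to leave the measures invariant, and of order $d$ if, in addition,
resampling is replaced by weighting.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Evolving measures and two particle systems}
Let $S$ be a finite set, and let $\mu_t$, $t\in[0,1]$, be strictly
positive probability measures on $S$ that are continuously
differentiable in $t$. We write $\ip{f}{\nu}=\sum_xf(x)\nu(x)$ and
\[
H_t:=-\partial_t\log\mu_t,\qquad\text{so that}\quad\ip{H_t}{\mu_t}=0.
\]
A \emph{dynamics} is a family of $Q$-matrices $\LL_t$ on $S$ that is
continuous in $t$. It is \emph{invariant} if $\mu_t\LL_t=0$ for all $t$.
It is \emph{reversible} if it satisfies the stronger detailed balance
condition
\begin{equation}\label{eq:db}
\mu_t(x)\LL_t(x,y)=\mu_t(y)\LL_t(y,x)\qquad\text{for all }t,x,y.
\end{equation}
The intensity of the dynamics is included in $\LL_t$.

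Sequential Markov Chain Monte Carlo (MCMC) methods approximate $\mu_t$
by $N$ particles $X_t^1,\dots,X_t^N$, which start independently with law
$\mu_0$. Each particle jumps from $x$ to $y\ne x$ at rate $\LL_t(x,y)$.
We call these jumps \emph{moves}, and we denote by $J$ the expected total
number of moves of all particles during $[0,1]$.

In the \emph{system with selection}, studied by Eberle and Marinelli
\cite{EM} following \cite{DM,Rou}, there is a second type of jump: for
each ordered pair $(i,j)$, particle $i$ is replaced by a copy of particle
$j$ at rate
\begin{equation}\label{eq:sel}
N^{-1}\big(H_t(X_t^i)-H_t(X_t^j)\big)^+ .
\end{equation}
The empirical and the reweighted empirical measures are
\[
\eta_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^i},\qquad
\nu_t^N=\exp\Big(-\int_0^t\ip{H_s}{\eta_s^N}\,ds\Big)\,\eta_t^N .
\]
In the \emph{system without selection}, known as annealed importance
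sampling \cite{Jar,Neal}, the particles are independent, and
\[
\nu_t^N=\frac1N\sum_{i=1}^N
\exp\Big(-\int_0^tH_s(X_s^i)\,ds\Big)\,\delta_{X_t^i}.
\]
The two systems coincide for $N=1$. For an invariant dynamics both
satisfy $\E[\nu_t^N]=\mu_t$. As in \cite{EM}, we measure the error by
\[
\varepsilon^{N,p}:=\sup\Big\{
\E\big[|\ip{f}{\nu_t^N}-\ip{f}{\mu_t}|^2\big]\ \Big|\
t\in[0,1],\ \|f\|_{L^p(\mu_t)}\le1\Big\}.
\]
The total mass $Z_t^N:=\ip{1}{\nu_t^N}$ is the usual estimator of the
normalization constant of $\mu_t$, divided by its true value. Clearly
$\var(Z_1^N)\le\varepsilon^{N,p}$.

\subsection{Bounds on the effort}
For a reversible dynamics and $p>4$, Theorem 2.6 of \cite{EM} bounds
$\varepsilon^{N,p}$, provided that both $N$ and the intensity of the
moves are large enough. In Example 2 of that article the theorem is
applied to product measures in dimension $d$. With $O(d)$ particles, and
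each coordinate moving at intensity $O(d)$, the total effort is $O(d^3)$.
A closer estimate of the norms $\|H_t\|_{L^q(\mu_t)}$ in the same theorem
gives $O(d^{5/2})$. Our aim is to find out how far this can be improved,
and which feature of the method sets the limit.

The limit is set by detailed balance. A reversible walk needs about $D^2$
steps to cover a distance $D$. One might expect selection to remove this
restriction, because a selected population can travel at linear speed. We
show that the restriction persists if the moves of all particles are
counted. For every reversible nearest neighbour dynamics on a graph,
\begin{equation}\label{eq:intro}
\var(Z_1^N)\,\big(J+4N\sigma_0^2\big)\ \ge\ 4\,W(\mu_0,\mu_1)^2 .
\end{equation}
Here $W$ is the $L^1$ Wasserstein distance, and $\sigma_0^2$ is the
largest variance under $\mu_0$ of a $1$-Lipschitz function. There is no
condition on $N$, on mixing, or on the intermediate measures.

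For products of identical, regularly evolving factors with single-site
moves, we then determine the least expected number of coordinate updates
needed to achieve $\varepsilon^{N,p}\le\alpha$, for $p>2$ and small
$\alpha$. Up to constant factors it is given by the following table.
\begin{equation}\label{eq:table}
\begin{array}{l|cc}
&\text{with selection}&\text{without selection}\\ \hline
\text{reversible dynamics}&d^2/\alpha&d^2/\alpha\rule{0pt}{2.6ex}\\
\text{invariant dynamics}&d^{3/2}/\alpha&d/\alpha
\end{array}
\end{equation}
The second row rests on an explicit non-reversible dynamics. It shows
that \eqref{eq:intro} can fail by a factor of order $d$ if
\eqref{eq:db} is weakened to invariance. The last entry is of the same
order as the cost of writing down $1/\alpha$ exact samples.

\subsection{Relation to earlier work}
An effort of order $d^2$ for product targets was predicted by Neal
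\cite{Neal}. Its sufficiency for discrete-time samplers, in the limit
$d\to\infty$, was established in \cite{BCJ,BCJW}. Finite-sample upper
bounds in terms of mixing times are given in \cite{MMS,LCV}. Thus the
exponent in the upper bounds of the first row of \eqref{eq:table} is not
new, although we need a new argument to reach it for the system and the
error criterion of \cite{EM}. Our main contributions are the lower bounds
and the second row.

The earlier lower bounds that we know are of a different kind. Syed,
Bouchard-C\^ot\'e, Chern and Doucet \cite{Syed} bound the variance in
terms of the length of a given annealing path, in an idealized model with
independent incremental weights. Le Fay, Chopin and Vihola \cite{LCV}
derive a lower bound for waste-free samplers from a central limit theorem,
for suitably chosen kernels and as the error tends to zero. The bounds in
\cite{Kol,GLL,Guo} count oracle calls on worst-case instances. Inequality
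\eqref{eq:intro} concerns the actual particle system, on every instance
and for every reversible local dynamics.

The closest relatives of \eqref{eq:intro} are the speed limits of
stochastic thermodynamics \cite{SFS,Dec,VS}. For a single jump process,
they bound the product of the entropy production and the number of jumps
from below by a squared distance between the initial and the final law.
The optimal rates in Proposition \ref{prop:sharp} are modelled on
\cite{Dec,VS}. The idea of perturbing jump rates and applying the
Cram\'er--Rao or the entropy inequality also comes from that field
\cite{HV,DS}. What we add is a perturbation that the selection mechanism
does not see, and under which $\E[\nu_t^N]$ is known exactly for all $N$.

That non-reversibility can overcome diffusive behaviour is well known for
a fixed target, see e.g.\ \cite{DHN}. Our construction is a single-site
analogue of the rotational drifts used for Langevin samplers in
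\cite{OI,DLP}. The upper bounds use $L^p$ energy estimates in the spirit
of \cite{EM1}, and a continuous-time form of the two-particle
representation of C\'erou, Del Moral and Guyader \cite{CDG}.

\subsection{Outline}
Section \ref{sec:main} contains the statements, examples and some open
problems. The lower bounds for reversible dynamics are proved in Section
\ref{sec:lower}, and a general upper bound in Section \ref{sec:upper}. In
Section \ref{sec:product} we construct the non-reversible dynamics and
establish \eqref{eq:table}.

\section{Main results}\label{sec:main}

\subsection{A lower bound for the variance}
For $\phi:S\to\R$ let
\[
Q(\phi):=\E\Big[\sum_{\text{moves }x\to y}(\phi(y)-\phi(x))^2\Big],
\]
where the sum runs over the moves of all particles during $[0,1]$.
Selection jumps do not contribute. If $S$ is the vertex set of a connected
graph, we call a dynamics \emph{local} if all its moves follow edges.
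Lipschitz constants refer to the graph distance, and
\[
W(\mu_0,\mu_1):=\max_{\mathrm{Lip}(\phi)\le1}\ip{\phi}{\mu_1-\mu_0},
\qquad
\sigma_0^2:=\max_{\mathrm{Lip}(\phi)\le1}\var_{\mu_0}(\phi).
\]

\begin{thm}\label{thm:var}
Suppose that the dynamics is reversible. Then, with or without selection,
for all $N\ge1$ and all $f,\phi:S\to\R$,
\begin{equation}\label{eq:var}
\var\big(\ip{f}{\nu_1^N}\big)\,
\Big(N\var_{\mu_0}(\phi)+\tfrac14Q(\phi)\Big)\ \ge\
\big\langle f\,(\phi-\ip{\phi}{\mu_0}),\mu_1\big\rangle^2 .
\end{equation}
In particular, \eqref{eq:intro} holds if the dynamics is also local.
\end{thm}

The constant in \eqref{eq:intro} cannot be improved on any graph, for any
two distinct end points, or for any number of particles.

\begin{prop}\label{prop:sharp}
Fix a connected graph, strictly positive probability measures
$\mu_0\ne\mu_1$ on it, $N\ge1$, and one of the two systems. Let $V(j)$ be
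the infimum of $\var(Z_1^N)$ over all interpolations $(\mu_t)$ and all
reversible local dynamics with $J\le j$. Then
\[
\lim_{j\to\infty}j\,V(j)=4\,W(\mu_0,\mu_1)^2 .
\]
\end{prop}

\subsection{A bound in probability}
A large variance could be caused by rare runs. The next result shows that,
with too few moves, a typical run underestimates the normalization
constant by a large factor.

\begin{thm}\label{thm:prob}
Suppose that the dynamics is reversible and local. Let $A_0,A_1\subset S$
be at distance at least $D$, with $\mu_0(A_0)\ge1-\delta$ and
$\mu_1(A_1)\ge1-\delta$. Then, with or without selection, for all $N\geq1$
and $1\le b\le\min(D,\frac12\log\frac1\delta)$,
\[
\P\big[Z_1^N\ge4e^{-b}\big]\ \le\ \frac1b+\frac{bJ}{D^2}+2N\delta .
\]
\end{thm}

Theorems \ref{thm:var} and \ref{thm:prob} and Proposition
\ref{prop:sharp} are proved in Section \ref{sec:lower}.

\subsection{An upper bound for any number of particles}
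To match the lower bounds we need an estimate that applies to small $N$
and to non-reversible dynamics. For a $Q$-matrix $\LL$ let
\[
\Gamma_{\LL}(f)(x):=\sum_{y\ne x}\LL(x,y)(f(y)-f(x))^2,\qquad
\EE_t(f):=\tfrac12\ip{\Gamma_{\LL_t}(f)}{\mu_t}.
\]
Write $\ent_\mu(F)=\ip{F\log F}{\mu}-\ip{F}{\mu}\log\ip{F}{\mu}$. Suppose
that $\gamma,\kappa>0$ satisfy
\begin{equation}\label{eq:hyp}
\ent_{\mu_t}(f^2)\le2\gamma\,\EE_t(f)\quad\text{and}\quad
\ip{e^{|H_t|/\kappa}}{\mu_t}\le e
\qquad\text{for all $t$ and $f$.}
\end{equation}
A \emph{corrector} is a family of functions $\psi_t$ on $S$, continuously
differentiable in $t$, with $\ip{\psi_t}{\mu_t}=0$. We set
\[
\Sigma_p(\psi):=\kappa\sup_{t\in[0,1]}\Big(\|\psi_t\|_{L^p(\mu_t)}
+\gamma\,\big\|(\partial_t+\LL_t-H_t)(1+\psi_t)\big\|_{L^p(\mu_t)}\Big).
\]

\begin{thm}\label{thm:upper}
For every $p\in\,]2,\infty[$ there are $c_p,C_p\in\,]0,\infty[$ with the
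following property. If the dynamics is invariant and \eqref{eq:hyp} holds
with $\kappa\gamma\le c_p$, then the system with selection satisfies
\begin{equation}\label{eq:upper}
\varepsilon^{N,p}\le\frac{C_p\,(1+\Sigma_p(\psi))}{N}\,
\exp\Big(\frac{C_p\Sigma_p(\psi)}{N}\Big)
\end{equation}
for all $N\ge1$ and all correctors $\psi$. Moreover,
\begin{equation}\label{eq:law}
\E\big[|F(X_t^i)|\big]\le2\,\|F\|_{L^2(\mu_t)}
\qquad\text{for all $t$, $i$ and $F:S\to\R$.}
\end{equation}
\end{thm}

The proof is given in Section \ref{sec:upper}.

\begin{rmk}\label{rmk:upper}
For $\psi=0$ we have $\Sigma_p(0)\le C_p\kappa^2\gamma$. The condition
$\kappa\gamma\le c_p$ takes the place of the bound on
$\gamma\sup_t\osc(H_t)$ in \cite[Theorem 2.6]{EM}. Unlike the constants
there, ours are not made explicit. For product measures the oscillation is
of order $d$, whereas $\kappa$ is of order $\sqrt d$. In the setting of
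\cite[Example 2]{EM}, any intensity $\lambda$ between $C\sqrt d$ and $Cd$
therefore gives $\varepsilon^{N,p}\le\alpha$, for $\alpha\le1$, with $N$
of order $d/(\lambda\alpha)$.
\end{rmk}

\subsection{The exact effort for product measures}\label{sec:effort}
Let $\pi_t$, $t\in[0,1]$, be strictly positive probability measures on a
finite set $S_0$. We assume that $t\mapsto\pi_t$ is twice continuously
differentiable, that $\partial_t\pi_t\ne0$ for all $t$, and that
\[
\tau:=\max_{F\subset S_0}\big(\pi_1(F)-\pi_0(F)\big)>0 .
\]
Every non-constant exponential family is an example. Let $S=S_0^d$ with
the Hamming distance, and let $\mu_t=\pi_t^{\otimes d}$. A dynamics is
local if each move changes one coordinate. Its rates may depend on all
coordinates.

The \emph{effort} is the expected number of coordinates written during a
run. The initial sample costs $Nd$, and each jump of either type costs the
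number of coordinates that it changes. Thus the effort is at least $Nd+J$.

\begin{thm}\label{thm:product}
Let $p\in\,]2,\infty[$. There are $\alpha_0,c,C\in\,]0,\infty[$, depending
only on $p$ and $(\pi_t)$, such that the following holds for all $d\ge2$
and $\alpha\in\,]0,\alpha_0]$. In each of the four cases in
\eqref{eq:table}, the infimum of the effort over all $N$ and all local
dynamics of the given type with $\varepsilon^{N,p}\le\alpha$ lies between
$c$ and $C$ times the entry of the table.
\end{thm}

The proof is given in Section \ref{sec:product}.

\subsection{Scope and examples}
Three restrictions should be noted. First, the lower bounds concern the
unbiased estimators $\nu_t^N$. We make no such claim for $\eta_t^N$.
Second, the lower bound $d^{3/2}/\alpha$ comes from the cost of copying
particles at the rates \eqref{eq:sel}, whereas the lower bound
$d^2/\alpha$ holds even if copying and rejected proposals are free. Third,
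our non-reversible dynamics uses the product structure and explicit
knowledge of $\pi_t$. It identifies detailed balance as the obstacle, but
it is not an algorithm for general targets.

The bounds for reversible dynamics do not depend on the interpolation, and
they are easy to evaluate.

\subsection*{Example 1. Arbitrary paths between product measures}
Let $\mu_0=\pi_0^{\otimes d}$ and $\mu_1=\pi_1^{\otimes d}$, and let the
intermediate measures be arbitrary. Choose $F$ with
$\pi_1(F)-\pi_0(F)=\tau$, and let $\phi(x)$ be the number of coordinates
of $x$ that lie in $F$. Then $\var_{\mu_0}(\phi)\le d/4$, and
$Q(\phi)\le J$ for a local dynamics. Hence every reversible local dynamics
satisfies
\begin{equation}\label{eq:d2}
\var(Z_1^N)\ \ge\ \frac{4\tau^2d^2}{Nd+J}.
\end{equation}
Even a free and exponentially large initial sample does not help. Indeed,
let
\[
A_0=\{\phi\le d(\pi_0(F)+\tau/4)\},\qquad
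A_1=\{\phi\ge d(\pi_1(F)-\tau/4)\}.
\]
By Hoeffding's inequality, Theorem \ref{thm:prob} applies with
$D=\tau d/2$ and $\delta=e^{-\tau^2d/8}$. If $J=o(d^2)$ and
$N=o(e^{\tau^2d/8})$, we let $b\to\infty$ slowly and find that
$Z_1^N\to0$ in probability as $d\to\infty$, although $\E[Z_1^N]=1$.

\subsection*{Example 2. Ising models}
Consider a $\Delta$-regular graph on $d$ vertices, $\Delta\geq1$. Let
$\mu_0$ be uniform on $\{-1,1\}^d$, and let $\mu_1\propto e^{\beta U}$,
where $\beta>0$ and $U(x)$ is the sum of $x_kx_l$ over all edges
$\{k,l\}$. Griffiths' inequality gives
$\ip{x_kx_l}{\mu_1}\ge\tanh\beta$ for every edge. We apply \eqref{eq:var}
first with $f=1$ and $\phi=U/\Delta$, and then with $\phi=m:=\sum_kx_k$
and $f=\sgn m$. For every interpolation and every reversible single spin
flip dynamics, this yields
\[
\var(Z_1^N)\ge\frac{d^2\tanh^2\beta}{4(Nd+J)},\qquad
\var\big(\ip{\sgn m}{\nu_1^N}\big)\ge\frac{\ip{|m|}{\mu_1}^2}{Nd+J}.
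\]
So the partition function requires quadratic effort at every fixed
temperature. The same is true of the weights of the two phases whenever
$\ip{|m|}{\mu_1}$ is of order $d$.

\subsection{Open problems}
1) Is there an efficiently computable invariant local dynamics that beats
the quadratic bound for Ising models of bounded degree at high
temperature?

\smallskip\noindent
2) If copying is free, the optimal effort for invariant dynamics with
selection lies between the orders $d/\alpha$ and $d^{3/2}/\alpha$. We do
not know its exact order.

\section{Proofs of Theorems \ref{thm:var} and \ref{thm:prob} and of
Proposition \ref{prop:sharp}}\label{sec:lower}

Let $\LL_t^N$ be the generator of the system with selection, and let
$\eta$ be the empirical measure of a configuration. Symmetrizing the
selection term in $i$ and $j$ gives
\begin{equation}\label{eq:gen}
\LL_t^N\ip{f}{\eta}=\ip{\LL_tf}{\eta}-\ip{H_tf}{\eta}
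+\ip{H_t}{\eta}\ip{f}{\eta},
\end{equation}
cf.\ \cite[Lemma 3.1]{EM}. The last term cancels against the derivative of
the weight in $\nu_t^N$. Therefore $\bar\nu_t=\E[\nu_t^N]$ solves
\begin{equation}\label{eq:lin}
\partial_t\bar\nu_t=\bar\nu_t\LL_t-H_t\bar\nu_t .
\end{equation}
This holds for any initial law and any dynamics, invariant or not. The
case $N=1$ shows that it also holds without selection.

\subsection{Tilting all measures at once}
Fix $\phi:S\to\R$. Let $\P^\phi$ be the law of the particle system in which
$\mu_0$ is replaced by $e^{-\phi}\mu_0/\ip{e^{-\phi}}{\mu_0}$ and the rates
of the moves are replaced by
\[
\LL_t^\phi(x,y)=\LL_t(x,y)\,e^{-(\phi(y)-\phi(x))/2},\qquad x\ne y .
\]
The functions $H_t$ are kept. Hence the selection rates and the formula for
$\nu_t^N$ are the same under $\P$ and $\P^\phi$. We regard the type of each
jump, and the labels of the particles involved, as part of the trajectory.

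\begin{lemma}\label{lem:tilt}
If the dynamics is reversible, then
\[
\E^\phi[\nu_t^N]=\frac{e^{-\phi}\mu_t}{\ip{e^{-\phi}}{\mu_0}}
\qquad\text{for all }t\in[0,1]\text{ and }N\geq1.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:db}, $e^{-\phi(x)}\mu_t(x)\LL_t^\phi(x,y)$ is symmetric in $x$
and $y$, so $(e^{-\phi}\mu_t)\LL_t^\phi=0$. Since $\phi$ does not depend on
$t$, we also have $\partial_t(e^{-\phi}\mu_t)=-H_te^{-\phi}\mu_t$. Thus
both sides solve \eqref{eq:lin} with $\LL_t^\phi$ in place of $\LL_t$, and
they agree at $t=0$.
\end{proof}

The likelihood of a trajectory is the product of its initial probability,
the rates of its jumps, and the exponential of minus the integrated total
rate. The selection terms cancel in the ratio of two likelihoods, so
\begin{equation}\label{eq:gir}
\begin{split}
\log\frac{d\P^\phi}{d\P}
=&-\sum_{i=1}^N\big(\phi(X_0^i)+\log\ip{e^{-\phi}}{\mu_0}\big)
-\frac12\sum_{\text{moves }x\to y}(\phi(y)-\phi(x))\\
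&-\sum_{i=1}^N\int_0^1\sum_{y}\LL_t(X_t^i,y)
\big(e^{-(\phi(y)-\phi(X_t^i))/2}-1\big)\,dt .
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Let
\begin{equation}\label{eq:M}
M:=\sum_{\text{moves }x\to y}(\phi(y)-\phi(x))
-\sum_{i=1}^N\int_0^1\LL_t\phi(X_t^i)\,dt .
\end{equation}
This is the terminal value of a compensated sum of jumps. Its conditional
mean given the initial configuration is zero, and $\E[M^2]=Q(\phi)$. Hence
\[
G:=\sum_{i=1}^N\big(\phi(X_0^i)-\ip{\phi}{\mu_0}\big)+\frac12M
\]
satisfies $\E[G]=0$ and $\E[G^2]=N\var_{\mu_0}(\phi)+Q(\phi)/4$.

By \eqref{eq:gir}, the derivative of $d\P^{\theta\phi}/d\P$ at $\theta=0$
is $-G$. We differentiate the identity
\[
\E\Big[\ip{f}{\nu_1^N}\frac{d\P^{\theta\phi}}{d\P}\Big]
=\frac{\ip{fe^{-\theta\phi}}{\mu_1}}{\ip{e^{-\theta\phi}}{\mu_0}}
\]
of Lemma \ref{lem:tilt} at $\theta=0$. This is allowed because $\nu_1^N$ is
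bounded and the number of moves has all exponential moments. We obtain
\[
\operatorname{Cov}\big(\ip{f}{\nu_1^N},G\big)
=\big\langle f\,(\phi-\ip{\phi}{\mu_0}),\mu_1\big\rangle ,
\]
and \eqref{eq:var} follows by the Cauchy--Schwarz inequality. For
\eqref{eq:intro}, take $f=1$ and a maximizer $\phi$ in the definition of
$W$, and note that $Q(\phi)\le J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
Let $\phi=2b\min(\dist(\cdot,A_0)/D,1)$ and $\chi(u)=e^{-u}-1+u$. Taking
expectations in \eqref{eq:gir}, we find that the relative entropy of $\P$
with respect to $\P^\phi$ is
\[
\mathcal H=N\big(\ip{\phi}{\mu_0}+\log\ip{e^{-\phi}}{\mu_0}\big)
+\E\Big[\sum_{\text{moves }x\to y}
\chi\Big(\frac{\phi(y)-\phi(x)}2\Big)\Big].
\]
The arguments of $\chi$ are at most $b/D\le1$ in absolute value, and
$\chi(u)\le u^2$ on $[-1,1]$. Since $0\le\phi\le2b$ and $\phi=0$ on $A_0$,
\[
\mathcal H\le2bN\delta+b^2J/D^2 .
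\]
Next, $\phi=2b$ on $A_1$ and $\delta\le e^{-2b}\le1/2$. Lemma
\ref{lem:tilt} therefore gives
\[
\E^\phi[Z_1^N]\le\frac{e^{-2b}+\delta}{1-\delta}\le4e^{-2b}.
\]
By Markov's inequality, the event $B=\{Z_1^N\ge4e^{-b}\}$ has
$\P^\phi[B]\le e^{-b}$. Relative entropy decreases when both laws are
restricted to $\{B,B^c\}$, and this implies
$b\,\P[B]\le\mathcal H+\log2$. The assertion follows.
\end{proof}

\begin{rmk}
The two proofs use only that the selection rule is the same under $\P$ and
$\P^\phi$, and that \eqref{eq:lin} holds under both laws. They therefore
apply without change to $N$ weighted particles that are resampled at
finitely many fixed times, by any scheme that preserves the total weight
and the conditional mean of $\nu_t^N$.
\end{rmk}

\subsection{Optimality of the constant}
\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Write $W=W(\mu_0,\mu_1)$. By \eqref{eq:intro}, $\liminf jV(j)\ge4W^2$. For
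the converse it suffices to treat the system with selection, since the
other system is an average of $N$ independent copies of the case $N=1$.

By Kantorovich duality there is a coupling of $\mu_0$ and $\mu_1$ with mean
distance $W$. Routing it along shortest paths gives an antisymmetric
function $I$ on the edges with
\[
\sum_yI(x,y)=\mu_0(x)-\mu_1(x),\qquad\sum_{x,y}|I(x,y)|\le2W.
\]
Here and below, sums run over ordered pairs of neighbours. Fix $\delta>0$,
and put $c=|I|+\delta$ on the edges. Since the graph is connected, there is
a function $\phi$ with
$\sum_yc(x,y)(\phi(y)-\phi(x))=\mu_0(x)-\mu_1(x)$ for all $x$. Set
\[
C_\delta=\sum_{x,y}c(x,y),\qquad
R_\delta=\sum_{x,y}c(x,y)(\phi(y)-\phi(x))^2 .
\]
Summation by parts gives $R_\delta=\sum I(x,y)(\phi(y)-\phi(x))$. By the
Cauchy--Schwarz inequality, $R_\delta\le\sum I^2/c\le2W$. Moreover,
$\lim_{\delta\to0}C_\delta\le2W$.

We choose $\mu_t=(1-t)\mu_0+t\mu_1$ and $\LL_t=\lambda\KK_t$, where
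$\KK_t(x,y)=c(x,y)/\mu_t(x)$ on the edges. This dynamics is reversible and
local, and $\KK_t\phi=H_t$. We let $\lambda\to\infty$ with everything else
fixed.

If $g_t$ is continuously differentiable in $t$, then so is the solution of
$\KK_tu_t=g_t-\ip{g_t}{\mu_t}$ with $\ip{u_t}{\mu_t}=0$. Applying
\eqref{eq:gen} to $u_t$ and integrating in time, we get
\[
\E\int_0^1\ip{g_t}{\eta_t^N}\,dt
=\int_0^1\ip{g_t}{\mu_t}\,dt+O(\lambda^{-1}).
\]
Taking $g_t(x)=-\KK_t(x,x)$ and $g_t=\Gamma_{\KK_t}(\phi)$ yields
\[
J=N\lambda C_\delta+O(1),\qquad Q(\phi)=N\lambda R_\delta+O(1).
\]

Let $Y=\int_0^1\ip{H_t}{\eta_t^N}\,dt$, so that $Z_1^N=e^{-Y}$. By
\eqref{eq:M}, $M+N\lambda Y$ is the sum of the increments of $\phi$ over
all moves. This sum equals $\sum_i(\phi(X_1^i)-\phi(X_0^i))$ minus the sum
of the increments over the selection jumps. The selection rates are bounded
uniformly in $\lambda$, so $M+N\lambda Y$ is bounded in $L^4(\P)$. The
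Burkholder--Davis--Gundy inequality gives $\E[M^4]=O(\lambda^2)$. Since $Y$
is uniformly bounded,
\[
\var(Z_1^N)=\E[Y^2]+O\big(\E|Y|^3\big)
=\frac{Q(\phi)}{N^2\lambda^2}+O(\lambda^{-3/2})
=\frac{R_\delta}{N\lambda}+O(\lambda^{-3/2}).
\]
We can choose $\lambda=j/(NC_\delta)-O(1)$ such that $J\le j$. Hence
$\limsup jV(j)\le C_\delta R_\delta$, and it remains to let $\delta\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

In this section the dynamics is invariant and \eqref{eq:hyp} holds. The
letters $c$ and $C$ denote positive constants that depend only on the
exponents involved. We write $\|\cdot\|_{p,t}$ for the norm of
$L^p(\mu_t)$. By \eqref{eq:hyp}, $\|H_t\|_{r,t}\le C\kappa$ for every
finite $r$. The logarithmic Sobolev inequality also implies the Poincar\'e
inequality $\var_{\mu_t}(f)\le\gamma\EE_t(f)$, see \cite{SC}.

We use two elementary tools. The first is the entropy inequality
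\begin{equation}\label{eq:ent}
\ip{FG}{\sigma}\le\ent_\sigma(F)+\ip{F}{\sigma}\log\ip{e^G}{\sigma},
\end{equation}
valid for a probability measure $\sigma$ and $F\ge0$. For the second, write
$a^{[r]}=\sgn(a)|a|^r$. For every $r>1$ there is $b_r>0$ such that
\[
|z|^r-|a|^r-ra^{[r-1]}(z-a)\ge b_r\big(z^{[r/2]}-a^{[r/2]}\big)^2
\qquad\text{for all }a,z\in\R .
\]
Indeed, this is clear for $a=0$, and otherwise we may assume $a=1$ by
homogeneity. The left side divided by $(z^{[r/2]}-1)^2$ is then continuous
and positive for $z\ne1$, with positive limits at $1$ and at $\pm\infty$.
It follows that, for any $Q$-matrix $\LL$ and any function $g$,
\begin{equation}\label{eq:breg}
r\,g^{[r-1]}\LL g\le\LL|g|^r-b_r\,\Gamma_{\LL}\big(g^{[r/2]}\big).
\end{equation}

\subsection{Feynman--Kac propagators}
For $s\le t$, let $g_s=q_{s,t}f$ solve $-\partial_sg_s=(\LL_s-H_s)g_s$ with
$g_t=f$. Then $\partial_tq_{s,t}=q_{s,t}(\LL_t-H_t)$, and invariance gives
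$\ip{q_{s,t}f}{\mu_s}=\ip{f}{\mu_t}$.

\begin{lemma}\label{lem:decay}
Let $p\in\,]2,\infty[$, and let $\kappa\gamma$ be sufficiently small in
terms of $p$. Then, for $s\le t$,
\begin{equation}\label{eq:decay}
\|q_{s,t}f\|_{p,s}\le e^{-c(t-s)/\gamma}\|f\|_{p,t}
\qquad\text{whenever }\ip{f}{\mu_t}=0 .
\end{equation}
Moreover, for every corrector $\psi$,
\begin{equation}\label{eq:q1}
\|q_{s,t}1-1\|_{p,s}\le C\min\big(1,\Sigma_p(\psi)/\kappa\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $g=q_{s,t}f$, $w=g^{[p/2]}$ and $\Phi(s)=\ip{|g|^p}{\mu_s}$. By
\eqref{eq:breg}, invariance, \eqref{eq:ent} and \eqref{eq:hyp},
\begin{align*}
-\Phi'(s)&=p\ip{g^{[p-1]}\LL_sg}{\mu_s}-(p-1)\ip{H_sw^2}{\mu_s}\\
&\le-2b_p\EE_s(w)+(p-1)\kappa\big(2\gamma\EE_s(w)+\Phi(s)\big).
\end{align*}
Define $a\in\R$ by $a^{[p/2]}=\ip{w}{\mu_s}$. Since $g$ has mean zero,
$\|g\|_{p,s}\le2\|g-a\|_{p,s}$. Also,
$|g-a|^p\le2^{p-2}(w-a^{[p/2]})^2$. Hence
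\[
\Phi(s)\le4^p\var_{\mu_s}(w)\le4^p\gamma\,\EE_s(w).
\]
For small $\kappa\gamma$ we obtain
$-\Phi'\le-b_p\EE_s(w)\le-c\Phi/\gamma$, which proves \eqref{eq:decay}.

Next let $R_u=(\partial_u+\LL_u-H_u)(1+\psi_u)$. Then
$\ip{R_u}{\mu_u}=\partial_u\ip{1+\psi_u}{\mu_u}=0$. Integrating
$\partial_u[q_{s,u}(1+\psi_u)]=q_{s,u}R_u$ gives
\[
q_{s,t}1-1=\psi_s-q_{s,t}\psi_t+\int_s^tq_{s,u}R_u\,du .
\]
By \eqref{eq:decay}, the norm of the right side is at most
$C\Sigma_p(\psi)/\kappa$. The choice $\psi=0$ gives the bound
$C\kappa\gamma\le C$.
\end{proof}

\subsection{Two-particle equations}
For $F:S^2\to\R$ define
\begin{align*}
\CC_tF(x,y)={}&(H_t(x)-H_t(y))^+\big(F(y,y)-F(x,y)\big)\\
&+(H_t(y)-H_t(x))^+\big(F(x,x)-F(x,y)\big).
\end{align*}
Let $\mathcal A_t$ be the sum of the operators $\LL_t-H_t$ acting on the
first and on the second variable. Define measures $m_t$ on $S^2$ by
\begin{equation}\label{eq:m}
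\frac{d}{dt}\ip{F}{m_t}=\ip{\mathcal A_tF}{m_t}+\frac1N\ip{\CC_tF}{m_t},
\qquad m_0=\mu_0\otimes\mu_0 .
\end{equation}
The matrix $\mathcal A_t+\CC_t/N$ has non-negative off-diagonal entries and
commutes with the exchange of the variables. Hence $m_t$ is non-negative
and symmetric, with mass $z_t:=m_t(S^2)>0$. For $F=f\otimes1$, symmetry
turns \eqref{eq:m} into
\begin{equation}\label{eq:marg}
\begin{split}
\frac{d}{dt}\ip{f\otimes1}{m_t}={}&\ip{\LL_tf\otimes1}{m_t}\\
&-\sum_{x,y}f(x)\Big[\big(1+\tfrac1N\big)H_t(x)
+\big(1-\tfrac1N\big)H_t(y)\Big]m_t(x,y).
\end{split}
\end{equation}

\begin{lemma}\label{lem:two}
For all $N\ge1$ and $f:S\to\R$,
\[
\E\big[\ip{f}{\nu_t^N}^2\big]
=\Big(1-\frac1N\Big)\ip{f\otimes f}{m_t}+\frac1N\ip{f^2\otimes1}{m_t}.
\]
\end{lemma}

\begin{proof}
For $N=1$, equation \eqref{eq:marg} is the forward equation for
$\LL_t-2H_t$, and the claim is the Feynman--Kac formula. Let $N\ge2$. By
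exchangeability it suffices to show that
$F\mapsto\E[(Z_t^N)^2F(X_t^1,X_t^2)]$ solves \eqref{eq:m}.

Write $Z=Z_t^N$ and $H^i=H_t(X_t^i)$. The moves contribute the operators
$\LL_t$, and selection between particles $1$ and $2$ contributes
$\CC_t/N$. For $j\ge3$, exchanging the labels $1$ and $j$ shows that
\[
\E\big[Z^2(H^1-H^j)^+\big(F(X_t^j,X_t^2)-F(X_t^1,X_t^2)\big)\big]
=\E\big[Z^2(H^j-H^1)F(X_t^1,X_t^2)\big].
\]
The same holds for particle $2$. Together with the derivative of $Z^2$,
these terms multiply $Z^2F(X_t^1,X_t^2)$ by
\[
\frac1N\sum_{j\ge3}(2H^j-H^1-H^2)-\frac2N\sum_{j\geq1}H^j=-H^1-H^2 .
\qedhere
\]
\end{proof}

Equation \eqref{eq:marg} for the marginal is not closed. The next lemma
controls the marginal without any information on the dependence between the
two variables. This is why no lower bound on $N$ is needed.

\begin{lemma}\label{lem:marg}
Let $r\in[2,\infty[$. Let $\rho_t=u_t\mu_t$ be probability measures on $S$,
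continuously differentiable in $t$, with $u_0=1$. Suppose that for all $f$
\[
\frac{d}{dt}\ip{f}{\rho_t}=\ip{\LL_tf}{\rho_t}
+\sum_{x,y}f(x)V_t(x,y)\,\bar m_t(x,y),
\]
where $\bar m_t$ is a coupling of $\rho_t$ with itself, and
\[
|V_t(x,y)|\le2\big(|H_t(x)|+|H_t(y)|+\ip{|H_t|}{\rho_t}\big).
\]
If $\kappa\gamma$ is sufficiently small in terms of $r$, then
$\|u_t\|_{r,t}\le2$ for all $t$.
\end{lemma}

\begin{proof}
We omit the index $t$. Put $r'=r/(r-1)$, $\Phi=\ip{u^r}{\mu}$ and
$\Psi=\ent_\mu(u^r)$. Let $\sigma$ be any coupling of $\rho$ with itself,
and let $F(x,y)=u(x)^{r-1}$ and $G(x,y)=|H(y)|/(r'\kappa)$. Then
$\ip{F}{\sigma}=\Phi$, and
\begin{equation}\label{eq:entF}
\ent_\sigma(F)=\frac{\Psi}{r'}-\frac{\Phi\log\Phi}{r}.
\end{equation}
H\"older's inequality and \eqref{eq:hyp} give
$\ip{e^G}{\sigma}\le\Phi^{1/r}e^{1/r'}$. When we insert this into
\eqref{eq:ent}, the terms $\Phi\log\Phi$ cancel, and we get
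\begin{equation}\label{eq:coupling}
\sum_{x,y}u(x)^{r-1}|H(y)|\,\sigma(x,y)\le\kappa(\Psi+\Phi).
\end{equation}

Differentiating $\Phi=\sum_x\rho(x)^r\mu(x)^{1-r}$ yields
\[
\Phi'=r\ip{u\,\LL u^{r-1}}{\mu}
+r\sum_{x,y}u(x)^{r-1}V(x,y)\,\bar m(x,y)+(r-1)\ip{Hu^r}{\mu}.
\]
We apply \eqref{eq:breg} with exponent $r'$ to $g=u^{r-1}$. This bounds the
first term by $-c\,\EE(u^{r/2})\le-c\Psi/(2\gamma)$. For the other terms we
use \eqref{eq:coupling} with the diagonal coupling, with $\bar m$, and with
$\rho\otimes\rho$. After renaming $c$, the result is
\[
\Phi'\le-c\Psi/\gamma+7r\kappa(\Psi+\Phi).
\]
Since \eqref{eq:entF} is non-negative, $\Psi\ge\Phi\log\Phi/(r-1)$. Thus
$\Phi\ge2^r$ implies $\Psi\ge\Phi/2$, and then $\Phi'<0$ provided that
$21r\kappa\gamma<c$. As $\Phi(0)=1$, we conclude that $\Phi\le2^r$ on
$[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first take for $\rho_t$ the law of $X_t^1$. By \eqref{eq:gen}, Lemma
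\ref{lem:marg} applies with $V_t(x,y)=(1-\frac1N)(H_t(y)-H_t(x))$, where
$\bar m_t$ is the law of $(X_t^1,X_t^2)$, or any coupling if $N=1$. The
case $r=2$ gives \eqref{eq:law}.

Now let $\bar m_t=m_t/z_t$, and let $\rho_t$ be its marginal. By
\eqref{eq:marg}, the lemma applies with
\[
V_t(x,y)=2\ip{H_t}{\rho_t}-\big(1+\tfrac1N\big)H_t(x)
-\big(1-\tfrac1N\big)H_t(y).
\]
Fix $r\geq2$ so large that $a:=p/r'>2$. Then
\begin{equation}\label{eq:transfer}
\|F\|_{L^b(\rho_t)}\le2\,\|F\|_{br',t}
\qquad\text{for all $b\ge1$ and $F:S\to\R$.}
\end{equation}

Let $\|f\|_{p,t}\le1$, $g_s=q_{s,t}f$ and $\Sigma=\Sigma_p(\psi)$. By
\eqref{eq:m} and the backward equation,
\begin{equation}\label{eq:duh}
\ip{f\otimes f}{m_t}-\ip{f}{\mu_t}^2
=\frac1N\int_0^tz_s\,\ip{\CC_s(g_s\otimes g_s)}{\bar m_s}\,ds .
\end{equation}
We have
\[
|\CC_s(g\otimes g)(x,y)|\le|H_s(x)-H_s(y)|\,
\big(|g(x)|+|g(y)|\big)\,|g(x)-g(y)| .
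\]
We apply H\"older's inequality under $\bar m_s$ with exponents $a/(a-2)$,
$a$, $a$, and then \eqref{eq:transfer}. This gives
\[
|\ip{\CC_s(g_s\otimes g_s)}{\bar m_s}|
\le C\kappa\,\|g_s\|_{p,s}\,\|g_s-\ip{f}{\mu_t}\|_{p,s}.
\]
Moreover,
\[
g_s-\ip{f}{\mu_t}
=\ip{f}{\mu_t}(q_{s,t}1-1)+q_{s,t}\big(f-\ip{f}{\mu_t}\big).
\]
So Lemma \ref{lem:decay} shows that $\|g_s\|_{p,s}\le C$ and
\[
|\ip{\CC_s(g_s\otimes g_s)}{\bar m_s}|
\le C\big(\Sigma+\kappa e^{-c(t-s)/\gamma}\big).
\]
For $f=1$ the exponential term is absent. In that case \eqref{eq:duh} and
Gronwall's lemma give $z_t\le e^{C\Sigma/N}$. For general $f$, it follows
that \eqref{eq:duh} is at most $CN^{-1}(\Sigma+\kappa\gamma)e^{C\Sigma/N}$.
Finally, $\ip{f^2\otimes1}{m_t}\le4z_t$ by \eqref{eq:transfer}. Now
\eqref{eq:upper} follows from Lemma \ref{lem:two}.
\end{proof}

\section{Proof of Theorem \ref{thm:product}}\label{sec:product}

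From now on, constants may depend on $p$ and $(\pi_t)$, but not on $d$,
$N$, $t$ or $\alpha$. Let $h_t=-\partial_t\log\pi_t$, so that
$H_t(x)=\sum_kh_t(x_k)$. By assumption, $v_t:=\ip{h_t^2}{\pi_t}\ge c$.

Split the coordinates into the blocks $A=\{1,\dots,\lfloor d/2\rfloor\}$
and $B=\{1,\dots,d\}\setminus A$, and write $H_t=H_t^A+H_t^B$ accordingly.
We measure the fluctuations of a configuration by
\[
\xi_t(x):=1+\frac1{\sqrt d}\sum_{K\in\{A,B\}}\ \sum_{a\in S_0}
\big|\#\{k\in K:x_k=a\}-|K|\pi_t(a)\big| .
\]
For $K\in\{A,B\}$ and $g:S_0\to\R$ we have
\begin{equation}\label{eq:avg}
\Big|\frac1{|K|}\sum_{k\in K}g(x_k)-\ip{g}{\pi_t}\Big|
\le\frac{C\,\xi_t(x)}{\sqrt d}\,\max|g| .
\end{equation}
In particular, $|H_t^A|+|H_t^B|\le C\sqrt d\,\xi_t$. By Hoeffding's
inequality,
\begin{equation}\label{eq:subg}
\ip{e^{c\xi_t^2}}{\mu_t}\le C .
\end{equation}
Hence we may take $\kappa=C\sqrt d$ in \eqref{eq:hyp}.

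Let $\GG_t$ be the heat bath dynamics, which resamples each coordinate from
$\pi_t$ at rate one. It is reversible and local, and its total jump rate is
at most $d$. If $\sigma$ is a product probability measure on $S$ whose
factors are bounded below by a constant $c>0$, then
\begin{equation}\label{eq:lsi}
\ent_\sigma(w^2)\le C\,\ip{\Gamma_{\GG_t}(w)}{\sigma}
\qquad\text{for all }w:S\to\R .
\end{equation}
For one coordinate this follows from $\ent_\sigma(w^2)\le C\var_\sigma(w)$
and $\var_\sigma(w)\le\ip{\Gamma_{\GG_t}(w)}{\sigma}$. The general case
follows by tensorization, see \cite{SC}.

\subsection{A rotating dynamics}
For $z\in\R$, define a $Q$-matrix on $S_0$ by
\[
T_t^z(a,b)=\big(z\,(h_t(b)-h_t(a))\big)^+\,\pi_t(b),\qquad a\ne b .
\]
Symmetrizing in $a$ and $b$, and using $\ip{h_t}{\pi_t}=0$, we find
\begin{equation}\label{eq:T}
\ip{T_t^zg}{\pi_t}=z\,\ip{h_tg}{\pi_t}\qquad\text{for all }g:S_0\to\R .
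\end{equation}
Let $\RR_t$ be the local dynamics in which, at the configuration $x$,
\begin{itemize}
\item each coordinate in $A$ jumps according to $T_t^z$ with
$z=-H_t^B(x)$,
\item each coordinate in $B$ jumps according to $T_t^z$ with
$z=H_t^A(x)$.
\end{itemize}
This dynamics rotates the vector $(H_t^A,H_t^B)$ around the origin. As a
result, the positive and negative values of $H_t$ along a trajectory cancel
much better than for a reversible dynamics. To express the cancellation we
use the corrector
\[
\zeta_t:=\frac{H_t^B}{|B|\,v_t}-\frac{H_t^A}{|A|\,v_t}.
\]
A dagger denotes the adjoint in $L^2(\mu_t)$.

\begin{lemma}\label{lem:rot}
The dynamics $\RR_t$ is invariant. The total jump rates of $\RR_t$ and
$\RR_t^\dagger$ are at most $Cd^{3/2}\xi_t$. A change of one coordinate
changes $\zeta_t$ by at most $C/d$. Moreover, $\GG_t\zeta_t=-\zeta_t$, and
\[
|\zeta_t|+|\partial_t\zeta_t|\le\frac{C\xi_t}{\sqrt d},\qquad
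|\RR_t\zeta_t-H_t|+|\RR_t^\dagger\zeta_t+H_t|\le C\xi_t^2 .
\]
\end{lemma}

\begin{proof}
The parameter $z$ used by a coordinate does not depend on that coordinate.
We can therefore integrate over this coordinate first and apply
\eqref{eq:T}. Summing over the coordinates gives
\[
\ip{\RR_tf}{\mu_t}=-\ip{H_t^BH_t^Af}{\mu_t}+\ip{H_t^AH_t^Bf}{\mu_t}=0 .
\]
Hence $\RR_t$ is invariant and $\RR_t^\dagger$ is a $Q$-matrix. Since
$\pi_t(b)T_t^z(b,a)=\pi_t(a)T_t^{-z}(a,b)$ for $a\ne b$, the adjoint is
obtained from $\RR_t$ by reversing the sign of $z$ in both blocks. The
total rates are at most $Cd(|H_t^A|+|H_t^B|)\le Cd^{3/2}\xi_t$.

Let $w_t=h_t/v_t$. Then $\zeta_t$ is the average of $w_t(x_k)$ over $B$
minus its average over $A$. This gives the bound on the increments and the
identity $\GG_t\zeta_t=-\zeta_t$. The bounds on $\zeta_t$ and
$\partial_t\zeta_t$ follow from \eqref{eq:avg} applied to $w_t$ and
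$\partial_tw_t$, because the means of the two blocks cancel. Finally,
\[
\RR_t\zeta_t(x)=\frac1{|B|}\sum_{k\in B}\big(T_t^{H_t^A(x)}w_t\big)(x_k)
-\frac1{|A|}\sum_{k\in A}\big(T_t^{-H_t^B(x)}w_t\big)(x_k).
\]
We have $|T_t^zw_t|\le C|z|$, and $\ip{T_t^zw_t}{\pi_t}=z$ by \eqref{eq:T}.
By \eqref{eq:avg}, the right side differs from $H_t^A+H_t^B$ by at most
$C(|H_t^A|+|H_t^B|)\xi_t/\sqrt d\le C\xi_t^2$. Reversing the signs gives
the estimate for $\RR_t^\dagger$.
\end{proof}

Linear effort allows only a bounded intensity of the heat bath dynamics.
Then $\kappa\gamma$ is large, and Theorem \ref{thm:upper} does not apply.
We use an exponential corrector instead.

\begin{prop}\label{prop:linear}
There is a constant $\lambda\geq1$ such that a single particle with
dynamics $\LL_t=\lambda\GG_t+d^{-1/2}\RR_t$ satisfies
\[
\E\Big[e^{-\beta\int_0^tH_s(X_s)\,ds}F(X_t)\Big]\le C\,\|F\|_{p/2,t}
\]
for $\beta\in\{0,2\}$, all $t\in[0,1]$ and all $F\ge0$.
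\end{prop}

\begin{proof}
Fix $r\in\,]1,p/2[$ and set
\[
\theta=\beta r-1,\qquad\psi_s=\sqrt d\,\zeta_s,\qquad
\sigma_s=e^{-\theta\psi_s}\mu_s .
\]
Until $\lambda$ is chosen, constants do not depend on it. Let $g_s\ge0$
solve $-\partial_sg_s=(\LL_s-\beta H_s)g_s$ with $g_t=F$. By the
Feynman--Kac formula, the expectation to be bounded is $\ip{g_0}{\mu_0}$.
Put $\Phi(s)=\ip{g_s^r}{\sigma_s}$. By \eqref{eq:breg} and
$\Gamma_{\LL_s}\ge\lambda\Gamma_{\GG_s}$,
\begin{equation}\label{eq:energy}
-\Phi'(s)\le-b_r\lambda\,\ip{\Gamma_{\GG_s}(g_s^{r/2})}{\sigma_s}
+\ip{U_sg_s^r}{\sigma_s},
\end{equation}
where
\[
U_s=e^{\theta\psi_s}\LL_s^\dagger e^{-\theta\psi_s}
-\theta H_s+\theta\,\partial_s\psi_s .
\]

By Lemma \ref{lem:rot}, a move changes $\psi_s$ by at most $C/\sqrt d$, and
the total rate of $\LL_s^\dagger$ is at most $Cd(\lambda+\xi_s)$. A Taylor
expansion therefore gives
\[
\big|e^{\theta\psi_s}\LL_s^\dagger e^{-\theta\psi_s}
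+\theta\LL_s^\dagger\psi_s\big|\le C(\lambda+\xi_s).
\]
The same lemma shows that $|\psi_s|+|\partial_s\psi_s|\le C\xi_s$, and that
$\LL_s^\dagger\psi_s=-\lambda\psi_s+\RR_s^\dagger\zeta_s$ differs from
$-H_s$ by at most $C(\lambda\xi_s+\xi_s^2)$. So the terms $\theta H_s$
cancel, and
\[
|U_s|\le C(\xi_s^2+\lambda^2).
\]

The normalized measure $\bar\sigma_s=\sigma_s/\sigma_s(S)$ is a product
measure whose factors are bounded below, so it satisfies \eqref{eq:lsi}.
Jensen's inequality gives $\sigma_s(S)\ge1$. Since $|\psi_s|\le C\xi_s$, it
follows that \eqref{eq:subg} holds for $\bar\sigma_s$ with other constants.
We apply \eqref{eq:ent} under $\bar\sigma_s$ and multiply by $\sigma_s(S)$
to obtain
\[
\ip{\xi_s^2g_s^r}{\sigma_s}
\le C\,\ip{\Gamma_{\GG_s}(g_s^{r/2})}{\sigma_s}+C\,\Phi(s).
\]
Now we fix $\lambda$ so large that, for both values of $\beta$, the first
term is absorbed in \eqref{eq:energy}. Then $-\Phi'\le C\Phi$, and hence
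$\Phi(0)\le C\Phi(t)$.

By \eqref{eq:subg}, each exponential moment of $\psi_s$ under $\mu_s$ is
bounded. Two applications of H\"older's inequality now give
\[
\ip{g_0}{\mu_0}\le C\,\Phi(0)^{1/r}
\le C\,\ip{F^re^{-\theta\psi_t}}{\mu_t}^{1/r}\le C\,\|F\|_{p/2,t}.
\qedhere
\]
\end{proof}

\subsection{Upper bounds}
In each case we give a dynamics for which $\varepsilon^{N,p}\le C/N$ for
all $N$, and we bound the effort. The choice $N=\lceil C/\alpha\rceil$ then
proves the upper bound.

The total selection rate is at most $\sum_i|H_t(X_t^i)|$. Whenever Theorem
\ref{thm:upper} applies, \eqref{eq:law} thus bounds the expected number of
selection jumps by $CN\sqrt d$. Their cost is at most $CNd^{3/2}$.

\smallskip\noindent
\emph{Reversible dynamics.} Let $\LL_t=\lambda d\,\GG_t$ with a large
constant $\lambda$. By \eqref{eq:lsi} we can take $\gamma=C/(\lambda d)$.
Then $\kappa\gamma\le c_p$ and $\Sigma_p(0)\le C\kappa^2\gamma\le C$.
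Theorem \ref{thm:upper} gives $\varepsilon^{N,p}\le C/N$ with selection.
The case $N=1$ and independence give the same bound without selection. The
effort is at most $CNd^2$.

\smallskip\noindent
\emph{Invariant dynamics with selection.} Let
$\LL_t=\lambda\sqrt d\,\GG_t+\RR_t$ with a large constant $\lambda$. Adding
$\RR_t$ increases the Dirichlet form, so we can take
$\gamma=C/(\lambda\sqrt d)$, and then $\kappa\gamma\le c_p$. By Lemma
\ref{lem:rot},
\[
(\partial_t+\LL_t-H_t)(1+\zeta_t)
=\partial_t\zeta_t-\lambda\sqrt d\,\zeta_t+(\RR_t\zeta_t-H_t)-H_t\zeta_t
\]
is bounded in absolute value by $C\xi_t^2$. By \eqref{eq:subg},
$\Sigma_p(\zeta)\le C\sqrt d\,(d^{-1/2}+\gamma)\le C$. Theorem
\ref{thm:upper} gives $\varepsilon^{N,p}\le C/N$. By Lemma \ref{lem:rot}
and \eqref{eq:law}, $J\le CNd^{3/2}$. So the effort is at most $CNd^{3/2}$.

\smallskip\noindent
\emph{Invariant dynamics without selection.} We use the dynamics of
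Proposition \ref{prop:linear}. The case $\beta=2$, $F=f^2$, together with
independence, gives $\varepsilon^{N,p}\le C/N$. The jump rate of a particle
is at most $Cd\,\xi_t$, so the case $\beta=0$, $F=\xi_t$ gives $J\le CNd$.
The effort is at most $CNd$.

\subsection{Lower bounds}
Suppose that $\varepsilon^{N,p}\le\alpha$. For a reversible local dynamics,
\eqref{eq:d2} gives $Nd+J\ge4\tau^2d^2/\alpha$. This settles the first row
of \eqref{eq:table}.

Fix $a\in S_0$. At time $0$, the estimator of the probability of
$\{x_1=a\}$ has variance $\pi_0(a)(1-\pi_0(a))/N$. Hence $N\ge c/\alpha$,
and the effort is always at least $cd/\alpha$.

It remains to treat invariant dynamics with selection. By the preceding
bound we may assume that $d$ is large. Consider the sets
\[
D_{t,k}^+=\{H_t\ge\sqrt d,\ x_k=a\},\qquad
D_{t,k}^-=\{H_t\le-\sqrt d,\ x_k\ne a\}.
\]
Since $v_t\ge c$, the Berry--Esseen theorem, applied to the coordinates
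other than $k$, gives $\mu_t(D_{t,k}^\pm)\ge c_1>0$ for all $t$ and $k$. By
Chebyshev's inequality, the event
\[
\nu_t^N(D_{t,k}^+)\ge c_1/2,\qquad\nu_t^N(D_{t,k}^-)\ge c_1/2,\qquad
Z_t^N\le2
\]
has probability at least $1-(1+8c_1^{-2})\alpha$. This is at least $1/2$ if
$\alpha_0$ is small. On this event, $\eta_t^N(D_{t,k}^\pm)\ge c_1/4$.

A particle in $D_{t,k}^+$ is replaced by a given particle in $D_{t,k}^-$ at
rate at least $2\sqrt d/N$, and this replacement changes its $k$-th
coordinate. The expected number of coordinates changed by selection is
therefore at least
\[
2\sqrt d\,N\sum_{k=1}^d\int_0^1
\E\big[\eta_t^N(D_{t,k}^+)\,\eta_t^N(D_{t,k}^-)\big]\,dt
\ \ge\ \frac{c_1^2}{16}\,Nd^{3/2}\ \ge\ \frac{c\,d^{3/2}}{\alpha}.
\]
This completes the proof of Theorem \ref{thm:product}. \qed

\end{document}
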